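# EXACT MINIMAX ESTIMATES DO NOT ADAPT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $p(x,\theta)$, where $\theta$ is an unknown point of a compact space $\Omega$. Let $W(\theta,a)$ be the loss incurred by estimating $\theta$ by $a\in\Omega$, and let $V_n$ be the smallest maximum risk that an estimate can have. By a *minimax estimate* we mean an estimate $\delta_n$ whose risk function $r_n(\theta)=E_\theta W(\theta,\delta_n)$ has maximum exactly $V_n$.

Wald [1] proved that such an estimate is a Bayes solution for a least favorable distribution, and that $r_n=V_n$ on the support of this distribution. He expected that the support would often be all of $\Omega$, so that the risk would be constant. This happens in the binomial problem of Hodges and Lehmann [4]. In many other problems the support is finite [5], [6], and Wald's theorem then says nothing about almost every $\theta$. How large is the risk of a minimax estimate at an ordinary parameter point?

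The question matters most when a few exceptional points make $V_n$ large. We call such problems *singular*. For example, the mixing distribution of a mixture of $m\ge 2$ normal laws has minimax error of order $n^{-1/(4m-2)}$, because components may coalesce [7], [8]. Yet maximum likelihood has error of order $n^{-1/2}$ at almost every mixture. One might expect a minimax estimate, being a Bayes solution, to be accurate wherever the data permit. We shall show that the opposite is true. Under smoothness conditions on a dense open part of $\Omega$, and with no analysis of the singularities, the following holds for every sequence of minimax estimates.

(1) In a singular problem the loss is of the order of $V_n$ at nearly all parameter points. If $\eta_n\to0$, the set where $r_n\le\eta_nV_n$ has measure tending to zero.

(2) If the problem is singular, the parameter is one-dimensional and the loss behaves like $|\theta-a|^s$, then the normalized error is asymptotically at least as large, in distribution, as a uniform variable on $[0,1]$. The average of $r_n$ over any interval is at least $(1+o(1))V_n/(s+1)$. For squared error this is one third of the maximum risk.

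(3) These one-dimensional bounds are best possible for each $s>1$. We exhibit a problem in which the minimax estimate rounds the parameter down to a grid of mesh about $1/\log n$, although the data determine it to within $n^{-1/2}$.

(4) For Kullback–Leibler or squared Hellinger loss, the average of $r_n$ over any ball is at least $(1+o(1))V_n/8$, in every dimension and whether or not the problem is singular.

The large sample theory of Bickel [9] and Levit [10], and recent work such as [11] and [12], evaluates $V_n$ and constructs estimates whose maximum risk is close to it. This does not determine the minimax estimate away from the hardest points, where an approximately minimax estimate can be altered rather freely. The recent results of [13] on exact least favorable distributions concern the bounded normal mean, where all interior points are equally hard to first order. Apart from [4], the closest antecedent known to us is the numerical finding of Ferrie and Blume-Kohout [14] that the minimax estimate for a noisy coin is badly biased at interior points. The grid in (3) resembles the lattice distributions used by Johnstone [15], after a conjecture of Mallows, for a sparse normal mean. We have found no earlier general theorem of the type (1), (2) or (4).

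The proof magnifies the least favorable distribution near an ordinary point. In the limit the estimate becomes the gradient of a convex function. Wald's equality says that every value taken by the estimate is itself estimated as badly as possible, and convexity spreads these errors over the whole space.

## 2. Assumptions on the model and on the weight function

A function $H(x)\geq 0$ will be called an *envelope* if $\sup_{\theta\in\Omega}E_\theta H^j<\infty$ for every $j$.

ASSUMPTION 1. *$\Omega$ is a compact connected metric space. The densities $p(x,\theta)$, taken with respect to a $\sigma$-finite measure, are positive and continuous in $\theta$. Different points give different distributions. The differences $|\log p(x,t)-\log p(x,t')|$ are bounded by one envelope.*

ASSUMPTION 2. *$W$ is continuous on $\Omega\times\Omega$, zero on the diagonal and positive elsewhere.*

ASSUMPTION 3. *$\Omega$ has a dense open subset $U$ with finitely many components, which is identified with an open subset of $\mathbb R^k$. On $U$ the function $\log p(x,\cdot)$ has two continuous derivatives, bounded on each compact set by an envelope. The score has mean zero and positive definite covariance $I(\theta)=-E_\theta\nabla^2\log p(X,\theta)$.*

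ASSUMPTION 4. *There are a number $s\ge1$ and norms $\|\cdot\|_\theta$, continuous in $\theta\in U$, such that $W(t,a)/\|a-t\|_\theta^s\to1$ when distinct points $t,a$ tend to $\theta$.*

Let $\lambda$ and $\Lambda$ be the least and greatest values of $\|u\|_\theta$ on the ellipsoid $u^TI(\theta)u=1$, and put $\kappa(\theta)=\Lambda/\lambda$. Put $\beta=1$ if the norms come from inner products, and $\beta=2$ otherwise. We have $\kappa=\beta=1$ if $k=1$, and also if $W$ is the Kullback–Leibler divergence or the squared Hellinger distance.

Estimates may be randomized. Under Assumptions 1 and 2, minimax estimates and least favorable distributions exist, and the Bayes risk of the latter is $V_n$ (see [2], [3]). Throughout, $\delta_n$ is any minimax estimate, $\pi_n$ is any least favorable distribution, and $\Pi_n$ is the corresponding posterior distribution. It follows, since $p>0$ and $r_n$ is continuous, that $\delta_n$ minimizes the posterior expected loss almost surely under every $\theta$, and that

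$$r_n\le V_n\ \text{ on }\Omega,\qquad r_n=V_n\ \text{ on the support of }\pi_n. \tag{2.1}$$

Put $\epsilon_n=V_n^{1/s}$. Comparing two points of $U$ at distance $n^{-1/2}$ shows, in the usual way, that $n\epsilon_n^2$ is bounded away from zero. The problem is called *singular* if

$$n\epsilon_n^2\to\infty. \tag{2.2}$$

All statements remain valid when $n$ runs through a subsequence. An event is called *negligible* if its probability is $O(n^{-j})$ for every $j$. The letter $Z$ denotes a standard normal vector, and $C$ a constant which may change from line to line.

## 3. Least favorable distributions in large samples

Write $L_n(t)=\sum_i\log p(X_i,t)$, and let $K(\theta,t)=E_\theta\log[p(X,\theta)/p(X,t)]$. By Assumption 1 and Scheffé's theorem, $K$ is jointly continuous. It is positive off the diagonal.

Whenever a point $\theta\in U$ has been fixed, we use linear coordinates in which $I(\theta)$ is the identity, and write $\|\cdot\|$ for $\|\cdot\|_\theta$. Thus $\lambda|u|\le\|u\|\le\Lambda|u|$. For a small $r_0>0$ we put $d(t)=\min(|t-\theta|,r_0)$ on $U$, and $d=r_0$ off $U$.

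LEMMA 3.1. *Let the observations be drawn from $\theta_n$, where $\theta_n\to\theta\in\Omega$. For each $\eta>0$, outside a negligible event,*

$$\sup_t\left|n^{-1}[L_n(t)-L_n(\theta_n)]+K(\theta,t)\right|\le\eta. \tag{3.1}$$

*Suppose that $\theta\in U$. Then $\Delta_n=n^{-1/2}\nabla L_n(\theta_n)$ converges in law to $Z$ and has bounded moments of every order. Put $\Gamma_n=|\Delta_n|^2+n|\theta_n-\theta|^2$. There are constants $r_0$, $C$ and $0<\alpha\le 1/32$, depending only on $\theta$, such that outside a negligible event*

$$-C[\Gamma_n+nd(t)^2]\le L_n(t)-L_n(\theta_n)\le C\Gamma_n-2\alpha nd(t)^2\qquad(t\in\Omega). \tag{3.2}$$

*Uniformly on any sequence of balls shrinking to $\theta$,*

$$L_n(t)-L_n(\theta_n)=\sqrt n\,\Delta_n\cdot(t-\theta_n)-\left(\tfrac12+o_P(1)\right)n|t-\theta_n|^2. \tag{3.3}$$

PROOF: Cover $\Omega$ by finitely many sets on each of which the oscillation in $t$ of $\log[p(x,t)/p(x,\theta)]$ has small expectation under $\theta$. The suprema and infima over these sets are bounded by an envelope, so their expectations under $\theta_n$ converge to those under $\theta$. The moment inequalities for independent sums now give (3.1).

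The same argument applies to the second derivatives near $\theta$. It gives (3.3) by Taylor's formula. It also shows that, for small $r_0$ and outside a negligible event, the eigenvalues of $-n^{-1}\nabla^2L_n$ lie in $[\frac12,2]$ on $|t-\theta|\le r_0$. This yields (3.2) on that ball. Elsewhere $K(\theta,t)$ lies between two positive constants, and (3.2) follows from (3.1). Finally, $\Delta_n$ is a normalized sum of centered variables with bounded moments, and Liapounoff's theorem applies. ∎

By (3.1) the maximum likelihood estimate is uniformly consistent, so that $\epsilon_n\to0$. By (3.2) its risk is $O(n^{-s/2})$ at every point of $U$.

The next lemma says that the posterior distribution cannot remain divided between distant points. It holds for any sequence of prior distributions, and it is the reason why no smoothness is needed off $U$. Its proof uses the argument of Erdős [16] for the Littlewood–Offord problem.

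LEMMA 3.2. *Under any $\theta\in\Omega$, $\iint W(t,t')\,\Pi_n(dt)\Pi_n(dt')\to0$ in probability.*

PROOF: By compactness it suffices to show that any two distinct points have neighborhoods $B_1,B_2$ with $\Pi_n(B_1)\Pi_n(B_2)\to0$ in probability. Let

$$E_1=\Big\{x:\inf_{B_1}p(x,\cdot)\ge e^\gamma\sup_{B_2}p(x,\cdot)\Big\},$$

and define $E_2$ by exchanging the indices. The two points have different densities. Hence, if the neighborhoods and $\gamma>0$ are small, the disjoint sets $E_1,E_2$ both have probability at least some $c>0$ under $\theta$.

Each observation can therefore be generated as follows. With probability $2c$, one draws a point from $P_\theta(\cdot\mid E_1)$ and a point from $P_\theta(\cdot\mid E_2)$, and chooses between them by a fair coin. Otherwise one draws from a residual law. Condition on everything except the $N$ coins. Note that $N\to\infty$ in probability.

We may suppose that both $B_i$ have positive prior mass. Changing one coin from $E_2$ to $E_1$ increases $Y=\log[\Pi_n(B_1)/\Pi_n(B_2)]$ by at least $2\gamma$. The outcomes for which $Y$ lies in a given interval of length $\gamma$ thus form an antichain. By Sperner's theorem they have probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Hence $|Y|\to\infty$ in probability, while $\Pi_n(B_1)\Pi_n(B_2)\le e^{-|Y|}$. ∎

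We shall twice use a compactness principle (see [17], Section 4.1). Let $\mu_n$ be measures on a separable metric space, and let $b_n\to\infty$. Choose a subsequence along which $b_n^{-1}\log\mu_n(O)$ has a limit for each $O$ in a countable base, and let $-J(t)$ be the infimum of these limits over $O\ni t$. Then $J$ is lower semicontinuous, and

$$\liminf b_n^{-1}\log\mu_n(O)\ge-\inf_OJ,\qquad \limsup b_n^{-1}\log\mu_n(F)\le-\inf_FJ$$

for open $O$ and compact $F$. We call $J$ a *rate function at speed $b_n$*.

LEMMA 3.3. *For every nonempty open set $O\subset\Omega$, $n^{-1}\log\pi_n(O)\to0$.*

PROOF: Under any $\theta$ we have $\delta_n\to\theta$ in probability, because $V_n\to0$. Since $\delta_n$ is a Bayes solution, $\int W(t,\delta_n)\Pi_n(dt)$ is at most the double integral of Lemma 3.2. Hence $\Pi_n$ concentrates at $\theta$.

Let $J$ be a rate function of $\pi_n$ at speed $n$ along some subsequence. Its minimum is zero. If $J(\theta)>J(t)+K(\theta,t)$ for some $t$, then (3.1) shows that a small neighborhood of $\theta$ has posterior mass tending to zero, which is false. Therefore

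$$J(\theta)\le J(t)+K(\theta,t)\qquad\text{for all }\theta,t.$$

It follows that $J$ is finite and continuous. Since $K(\theta,t)=O(|\theta-t|^2)$ locally in $U$, $J$ is constant on each component of $U$. It thus takes finitely many values on the connected space $\Omega$, and so vanishes identically. As the subsequence was arbitrary, the lemma follows. ∎

## 4. Reduction to a problem about convex functions

Fix $\theta\in U$. We call $\ell_n>0$ a *scale* if $\ell_n\to0$, if $n\ell_n^2$ is bounded away from zero, and if for some $C_0$ and all large $n$

$$\pi_n\{d\le r\}\le e^{\alpha nr^2}\,\pi_n\{d\le C_0\ell_n\}\qquad(r\ge0). \tag{4.1}$$

Given a scale, we use the coordinate $h=(t-\theta)/\ell_n$ on $\{d<r_0\}$. Integrals in $h$ extend over this set. Let $\mu_n$ be the measure $\pi_n/\pi_n\{d\le C_0\ell_n\}$ in this coordinate, and let $a_n$ be the coordinate of $\delta_n$. In the next two lemmas the observations are drawn from $\theta_n=\theta+\ell_nx_n$, where $x_n\to x$.

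LEMMA 4.1. *Let $\ell_n$ be a scale and put $\xi_n=1+|\Delta_n|^2/(n\ell_n^2)$. Outside a negligible event,*

$$\Pi_n\{d>r\ell_n\}\le\exp\{n\ell_n^2(C\xi_n-\alpha r^2)\}\qquad(r\ge0). \tag{4.2}$$

*The point $a_n$ is defined with probability tending to one and is bounded in probability. The variables $W(\theta_n,\delta_n)/\ell_n^s$ are uniformly integrable and equal $\|a_n-x\|^s+o_P(1)$. For every $R$,*

$$\int\|h-a_n\|^s\,d\Pi_n\le\inf_{|a|\le R}\int\|h-a\|^s\,d\Pi_n+o_P(1). \tag{4.3}$$

PROOF: Integration by parts and (4.1) give

$$\int_{d>\rho}e^{-2\alpha nd^2}d\pi_n\le2e^{-\alpha n\rho^2}\pi_n\{d\le C_0\ell_n\}.$$

Use this and the upper bound of (3.2) in the numerator of Bayes' formula. In the denominator, use the lower bound of (3.2) on $\{d\le C_0\ell_n\}$. The result is (4.2). In particular, for every $j$,

$$\int(d/\ell_n)^j\,d\Pi_n\le C_j\,\xi_n^{j/2}. \tag{4.4}$$

For all $t,a\in\Omega$ we have

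$$W(t,a)\le C[d(t)^s+d(a)^s],\qquad d(a)^s\le C[W(t,a)+d(t)^s].$$

These inequalities follow from Assumption 4 near $(\theta,\theta)$, and from compactness elsewhere. Comparing the posterior loss of $\delta_n$ with that of the point $\theta$, we obtain $d(\delta_n)^s\le C\ell_n^s\xi_n^{s/2}$, and the same bound for $W(\theta_n,\delta_n)$. The moments of $\xi_n$ are bounded, and $\ell_n^{-s}=O(n^{s/2})$. This proves boundedness in probability and uniform integrability.

Finally, Assumption 4 and (4.4) show that $\ell_n^{-s}\int W(t,\theta+\ell_na)\,d\Pi_n$ differs from $\int\|h-a\|^sd\Pi_n$ by $o_P(1)$, uniformly for bounded $a$. This gives (4.3). ∎

Suppose now that $n\ell_n^2\to\infty$, and pass to a subsequence along which $\mu_n$ has a rate function $J$ at speed $n\ell_n^2$. By (4.1) and the normalization of $\mu_n$, we have $J(h)\ge-\alpha|h|^2$ and $\min_{|h|\le C_0}J\le0$. Put

$$\psi(x)=\max_h\left[-J(h)-\tfrac12|x-h|^2\right], \tag{4.5}$$

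and let $M(x)$ be the nonempty compact set of maximizers. The function $\Psi(x)=\psi(x)+\frac12|x|^2$ is finite and convex, and each point of $M(x)$ is a subgradient of $\Psi$ at $x$. Hence $M(x)=\{x+\nabla\psi(x)\}$ wherever $\psi$ is differentiable, which is almost everywhere.

LEMMA 4.2. *If $\psi$ is differentiable at $x$, then $W(\theta_n,\delta_n)/\ell_n^s\to\|\nabla\psi(x)\|^s$ in the mean. For every $x$,*

$$\limsup\, r_n(\theta_n)/\ell_n^s\le\Big(\beta\max_{h\in M(x)}\|h-x\|\Big)^s. \tag{4.6}$$

PROOF: By (3.3), $[L_n(\theta+\ell_nh)-L_n(\theta_n)]/(n\ell_n^2)$ tends in probability to $-\frac12|h-x|^2$, uniformly for bounded $h$. With (4.2) and the definition of $J$, this shows that the posterior mass of every neighborhood of $M(x)$ tends to one. If $M(x)$ is a single point, (4.3) and (4.4) show that $a_n$ tends to that point in probability. This proves the first assertion.

Let $\rho$ be the maximum in (4.6). Minkowski's inequality and (4.3) with $a=x$ give $\|a_n-x\|\le2\rho+o_P(1)$.

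Suppose that the norm comes from an inner product. If $\|a_n-x\|\ge\rho+\eta$, let $a'$ be the projection of $a_n$ on the ball of radius $\rho$ about $x$. Then $\|h-a_n\|^2\ge\|h-a'\|^2+\eta^2$ for all $h\in M(x)$. By (4.3) this event has probability tending to zero. In both cases (4.6) follows by uniform integrability. ∎

LEMMA 4.3. *The sequence $\epsilon_n$ is a scale, whether or not the problem is singular.*

PROOF: Let $\ell_n$ maximize $e^{-\alpha nr^2}\pi_n\{d\le r\}$ over $r\ge0$. By Lemma 3.3, $\ell_n\to0$. By definition,

$$\pi_n\{d\le r\}\le e^{\alpha n(r^2-\ell_n^2)}\,\pi_n\{d\le\ell_n\}. \tag{4.7}$$

It therefore suffices to prove that $\ell_n=O(\epsilon_n)$.

Suppose that $\ell_n/\epsilon_n\to\infty$ along a subsequence. There $\ell_n$ is a scale with $C_0=1$, and $n\ell_n^2\to\infty$. Since $r_n/\ell_n^s\to0$ uniformly, Lemma 4.2 gives $\nabla\psi=0$ almost everywhere. Thus $\psi$ is constant, $M(x)=\{x\}$ for every $x$, and $J=-\psi$ is constant. But (4.7) implies $J(0)\ge\alpha$, whereas $\min_{|h|\le1}J\le0$. ∎

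In a singular problem, any function (4.5) obtained from the scale $\epsilon_n$ along some subsequence will be called a *limit potential at $\theta$*. The two parts of (2.1) now take the following form.

LEMMA 4.4. *Every limit potential has these properties.*

(a) *$\|\nabla\psi\|\le1$ almost everywhere, and $\|h-x\|\le1$ for all $x$ and all $h\in M(x)$.*

(b) *If $J(a)<\infty$, and in particular if $a$ belongs to some $M(x)$, then there is an $h\in M(a)$ with $\|h-a\|\ge1/\beta$.*

PROOF: The first part of (a) follows from $r_n\le V_n$ and Lemma 4.2. The second follows because a subgradient is a convex combination of limits of gradients.

If $J(a)<\infty$, each neighborhood of $a$ has positive $\mu_n$-mass for large $n$. Thus there are support points $\theta_n=\theta+\epsilon_nx_n$ of $\pi_n$ with $x_n\to a$. At these points $r_n=V_n$, and (4.6) gives (b). ∎

It remains to pass from the neighborhood of a point to sets of fixed size. Let $Q$ be the unit cube of the original coordinates, and let $\operatorname{av}_T$ denote the average over $x\in TQ$, for $T=1,2,\dots$.

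LEMMA 4.5. *Let $F_n:U\to[0,1]$ be measurable, let $B\subset U$ be compact, and let $\ell_n\to0$. Then*

$$\liminf_n\int_BF_n\,d\theta\ \ge\ \int_B\liminf_{T\to\infty}\,\liminf_n\,\operatorname{av}_TF_n(\theta+\ell_nx)\,d\theta .$$

*The reverse inequality holds with upper limits throughout.*

PROOF: For fixed $T$, replacing $F_n(\theta)$ by $\operatorname{av}_TF_n(\theta+\ell_nx)$ changes the integral over $B$ by $o(1)$, since translation is continuous in $L^1$. Apply Fatou's lemma in $n$ and then in $T$. For upper limits consider $1-F_n$. ∎

## 5. The error of a minimax estimate in a singular problem

In this section Assumptions 1–4 and (2.2) hold, and $B$ is any compact subset of $U$. In applying Lemma 4.5 with $\ell_n=\epsilon_n$, the inner limit can be evaluated along a subsequence which has a limit potential. It is therefore enough to obtain bounds which are uniform over the limit potentials at a fixed point $\theta$.

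THEOREM 5.1. *For every $u>0$,*

$$\limsup_{n\to\infty}\int_BP_\theta\{W(\theta,\delta_n)\le u^sV_n\}\,d\theta\ \le\ 6\beta k\,u\int_B\kappa(\theta)\,d\theta .$$

PROOF: Let $\psi$ be a limit potential, and put $A=\{x:\|\nabla\psi(x)\|\le u\}$. By Lemmas 4.2 and 4.5 it suffices to show that

$$\operatorname{av}_T1_A\le6\beta k\kappa u+O(1/T). \tag{5.1}$$

Consider the nonnegative quantity

$$D(x,z)=\Psi(x+z)-\Psi(x)-z\cdot\nabla\Psi(x)=\tfrac12|z|^2+\int_0^1z\cdot[\nabla\psi(x+tz)-\nabla\psi(x)]\,dt .$$

Since $\nabla\psi$ is bounded, the average of the last integral is $O(|z|^2/T)$. Hence, with $\eta=u/\lambda$,

$$\operatorname{av}_TE\,D(x,2\eta Z)=2k\eta^2+O(1/T). \tag{5.2}$$

Let $x\in A$ and $a=\nabla\Psi(x)$, so that $|a-x|\le\eta$. Lemma 4.4 supplies a subgradient $h$ of $\Psi$ at $a$ with $|h-a|\ge1/(\beta\Lambda)$. Adding the inequalities

$$\Psi(x+z)\ge\Psi(a)+h\cdot(x+z-a),\qquad\Psi(a)\ge\Psi(x)+a\cdot(a-x),$$

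we find $D(x,z)\ge(h-a)\cdot(x+z-a)$. Since also $D\ge0$,

$$E\,D(x,2\eta Z)\ge\eta\,|h-a|\,E(2Z_1-1)_+\ge\frac{\eta}{3\beta\Lambda}\qquad(x\in A).$$

Here we used $E(2Z_1-1)_+=0.39\ldots$ Comparison with (5.2) gives (5.1). ∎

The next bound does not involve the dimension.

THEOREM 5.2. *We have*

$$\liminf_{n\to\infty}\int_B\frac{r_n(\theta)}{V_n}\,d\theta\ \ge\ \int_B[2\beta\kappa(\theta)]^{-s}\,d\theta .$$

PROOF: Given $x$, choose $h_0\in M(x)$. By Lemma 4.4 we can choose successively $h_{i+1}\in M(h_i)$ with

$$1/(\beta\Lambda)\le|h_{i+1}-h_i|\le1/\lambda .$$

From (4.5),

$$\psi(h_{i+1})\ge-J(h_{i+1})=\psi(h_i)+\tfrac12|h_{i+1}-h_i|^2,$$

and likewise $\psi(h_0)\ge\psi(x)$. Thus $\psi$ increases along the chain by at least $1/(2\beta\Lambda)$ per unit of length. Consequently

$$\max_{|y-x|\le R}\psi(y)\ge\psi(x)+\frac{R-2/\lambda}{2\beta\Lambda}\qquad(R>0). \tag{5.3}$$

Let $\psi_i$ be any limit potentials at $\theta$, and let $T_i\to\infty$. The functions

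$$S_i(y)=[\psi_i(T_iy)-\psi_i(0)]/T_i \tag{5.4}$$

are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a function $S$, and their gradients converge weakly. By (5.3), $|\nabla S|\ge1/(2\beta\Lambda)$ at every point of differentiability. Hence $\|\nabla S\|\ge1/(2\beta\kappa)$ almost everywhere. By the weak lower semicontinuity of convex integrals,

$$\liminf\operatorname{av}_{T_i}\|\nabla\psi_i\|^s\ge(2\beta\kappa)^{-s}.$$

Lemmas 4.2 and 4.5 complete the proof. ∎

THEOREM 5.3. *If $k=1$, then for $0<u\le1$*

$$\limsup_{n\to\infty}\int_BP_\theta\{W(\theta,\delta_n)\le u^sV_n\}\,d\theta\le u\,|B|,\qquad\liminf_{n\to\infty}\int_B\frac{r_n(\theta)}{V_n}\,d\theta\ge\frac{|B|}{s+1}.$$

PROOF: Measure lengths by the norm $\|\cdot\|$. Call $a$ a *left point* if $a-1\in M(a)$, and a *right point* if $a+1\in M(a)$. Since $\beta=1$, Lemma 4.4 shows that every element of every $M(x)$ is a left or a right point. In particular, each closed interval of length 2 contains such a point.

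Let $a$ be a left point. Subgradients of a convex function increase, so $M(x)\subset(-\infty,a-1]$ for all $x<a$. The point $a-1$ therefore cannot be a right point. As it belongs to $M(a)$, it is a left point. By induction,

$$M(x)\subset(-\infty,a-i]\qquad\text{for }a-i<x<a-i+1,\quad i=1,2,\dots$$

Hence the set $A$ of the proof of Theorem 5.1 meets each of these unit intervals in a set of length at most $u$. The same holds for the unit intervals to the right of a right point.

Apart from a piece of bounded length, any interval consists of a part lying to the left of a left point and a part lying to the right of a right point. Therefore $\operatorname{av}_T1_A\le u+O(1/T)$, which proves the first inequality. The second follows from it by Fatou's lemma, since $\int_0^1su^{s-1}(1-u)\,du=1/(s+1)$. ∎

COROLLARY 5.1. *If $\eta_n\to0$, the measure of $\{\theta\in B:r_n(\theta)\le\eta_nV_n\}$ tends to zero. Moreover $\limsup r_n(\theta)/V_n>0$ for almost every $\theta\in U$. The risk of the maximum likelihood estimate, in contrast, is $o(V_n)$ at every point of $U$.*

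PROOF: On the set in question, the probability in Theorem 5.1 is at least $1-\eta_n/u^s$, and $u$ is arbitrary. The second assertion follows from Theorem 5.2 and bounded convergence, applied to compact sets on which $r_n/V_n\to0$. The third follows from (2.2) and the remark after Lemma 3.1. ∎

COROLLARY 5.2. *Let $m\ge2$, and let $\Omega$ be the set of probability distributions on $[-1,1]$ with at most $m$ atoms. Let the observations be drawn from $\theta*N(0,1)$, and let $W$ be the Wasserstein distance of order one. Suppose that the atoms and weights of $\theta$ are chosen at random from a fixed density. Then for every sequence of minimax estimates,*

$$n^{1/(4m-2)}\,W(\theta,\delta_n)$$

*is bounded away from zero and from infinity in probability.*

PROOF: Let $U$ consist of the distributions with atoms $-1<z_1<\dots<z_m<1$ and positive weights $w_j$. Assumptions 1–3 hold with envelopes $C(1+x^2)$. The information is nonsingular because the normal densities centered at the $z_j$ and their first derivatives are linearly independent. Since $W$ is the $L^1$ distance between distribution functions, Assumption 4 holds with $s=1$ and the norm

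$$\sum_jw_j|dz_j|+\sum_{j<m}(z_{j+1}-z_j)\,|dw_1+\dots+dw_j|.$$

The minimax risk is of exact order $n^{-1/(4m-2)}$ by [7] and [8], so (2.2) holds. Apply Theorem 5.1, after approximating the density in $L^1$ by a bounded one with compact support in $U$. The upper bound is Markov's inequality. ∎

## 6. A problem in which the minimax estimate can be determined

Let $\Omega=[0,1]$ and $W(\theta,a)=|\theta-a|^s$ with $s>1$. Let the observations be normal with variance one and mean $f(\theta)=e^{-1/\theta}$, where $f(0)=0$. Assumptions 1–4 hold with $U=(0,1)$.

THEOREM 6.1. *In this problem $\epsilon_n\sim1/\log n$. Let $B\subset(0,1)$ be a compact interval and let $\eta>0$. Uniformly over those $\theta\in B$ for which the fractional part of $\theta/\epsilon_n$ lies in $[\eta,1-\eta]$, we have outside a negligible event*

$$\delta_n=\epsilon_n\lfloor\theta/\epsilon_n\rfloor+o(\epsilon_n).$$

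*Consequently both bounds of Theorem 5.3 are attained.*

PROOF: Write $\epsilon=\epsilon_n$ and $\gamma=(\log n)^{-3}$, and let $\bar X$ be the sample mean. We use the same formula for $f$ on $(0,2]$. Then

$$f(c/\log n)=n^{-1/c},\qquad f(t)-f(t-\gamma)\ge\gamma f(t)/8\quad(\gamma\le t\le2). \tag{6.1}$$

This has two consequences. For fixed $c<2$, the laws of the sample under $\theta\le c/\log n$ approach the law under $0$ in total variation, uniformly. For fixed $c>2$, uniformly in $\theta\ge c/\log n$,

$$f(\theta-\gamma)\le\bar X\le f(\theta+\gamma)\quad\text{outside a negligible event.} \tag{6.2}$$

The first fact gives $\liminf\epsilon\log n\ge1$. For the converse, take $c>2$. Use the maximum likelihood estimate when it exceeds $c/\log n$, and the value $c/(2\log n)$ otherwise. By (6.2), applied with a constant between $2$ and $c$, the error is at most $c/(2\log n)+\gamma$ outside a negligible event. Thus $\epsilon\log n\to1$.

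The Bayes solution is unique, lies in the convex hull of the support of $\pi_n$, and is a nondecreasing function of $\bar X$. Let $G(y)$ be its value at $\bar X=f(y)$. From now on $c>2$ is arbitrary but fixed, and $n$ is large. By (2.1) and (6.2),

$$|G(y)-y|\le\epsilon+2\gamma\qquad(c\epsilon\le y\le1-\gamma), \tag{6.3}$$

and every support point $a\ge c\epsilon$ satisfies

$$G(a-\gamma)\le a-\epsilon+\gamma\qquad\text{or}\qquad G(a+\gamma)\ge a+\epsilon-\gamma. \tag{6.4}$$

*The support near zero.* Fix $c'<2$. Under $\theta\le c'\epsilon$ we have $\delta_n\le G(3\epsilon)\le5\epsilon$ outside a negligible event. Hence, uniformly for these $\theta$,

$$r_n(\theta)/V_n=E_0\left|\delta_n/\epsilon-\theta/\epsilon\right|^s+o(1).$$

As $c'<2$ is arbitrary, any limit in law $Y$ of $\delta_n/\epsilon$ under $0$ satisfies $E|Y|^s\le1$ and $E|Y-2|^s\le1$. Strict convexity forces $Y=1$. It follows from (2.1) that

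$$\text{for each }\tau>0,\text{ the interval }[\tau\epsilon,(2-\tau)\epsilon]\text{ eventually contains no support point.} \tag{6.5}$$

*The values of $G$ are near the support.* We claim that

$$[G(y)-\gamma,\ G(y+\gamma)+\gamma]\ \text{ meets the support whenever }\ c\epsilon\le y\le1-\gamma. \tag{6.6}$$

Otherwise this interval lies between two consecutive support points $t_-<t_+$. By (6.3) and (6.5), $t_+\ge(2-o(1))\epsilon$. The derivative of the posterior loss vanishes at the Bayes solution. Therefore the posterior odds of $[t_+,1]$ against $[0,t_-]$ lie between $\gamma^{s-1}$ and $\gamma^{1-s}$, both at $\bar X=f(y)$ and at $\bar X=f(y+\gamma)$. But the logarithm of the ratio of these two odds is at least

$$n[f(y+\gamma)-f(y)][f(t_+)-f(t_-)]\ge n^{1/2-1/c-o(1)},$$

by (6.1). This contradiction proves (6.6).

*The support is near a grid.* Suppose that the second alternative of (6.4) holds at $a$. Then $a\le1-\epsilon+\gamma$. By (6.3), and (6.6) with $y=a+\gamma$, there is a support point within $5\gamma$ of $a+\epsilon$. Since $G$ is nondecreasing, the first alternative fails at this new point, so the second holds again. Repetition leads out of $[0,1]$, which is impossible.

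Thus the first alternative always holds. Taking $y=a-2\gamma$ in (6.6), we see that each support point $a\ge c\epsilon$ has a predecessor in the support within $5\gamma$ of $a-\epsilon$. After at most $2/\epsilon$ such steps, with an accumulated error $O(\epsilon^2)$, we reach a support point below $c\epsilon$. By (6.5) this point is at least $(2-o(1))\epsilon$. Since $c>2$ is arbitrary, every support point is within $o(\epsilon)$ of a multiple of $\epsilon$.

*The estimate.* Let $y$ stay in a compact subinterval of $(0,1)$, with $y/\epsilon$ bounded away from the integers, and put $i=\lfloor y/\epsilon\rfloor$. By (6.3) and (6.6) there is a support point above $1-2\epsilon$. Among its predecessors is a point $a=(i+1)\epsilon+o(\epsilon)$. Hence

$$G(y)\le G(a-\gamma)\le i\epsilon+o(\epsilon).$$

On the other hand, (6.6) applied at $y-\gamma$ gives a support point between $y-\epsilon-4\gamma$ and $G(y)+\gamma$. Being near a multiple of $\epsilon$, it is at least $i\epsilon-o(\epsilon)$. Thus $G(y)=i\epsilon+o(\epsilon)$, and (6.2) gives the formula for $\delta_n$. The last assertion follows because the fractional part of $\theta/\epsilon$ becomes uniformly distributed as $\theta$ ranges over $B$. ∎

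## 7. Relationship to the theory of efficient estimation

When (2.2) fails there is no better rate to which an estimate could adapt, but there may be a better constant. We treat this case for losses which are locally quadratic. Suppose that $s=2$ and $\|u\|_\theta^2=u^TA(\theta)u$. An efficient estimate has risk asymptotic to $v(\theta)/n$, where $v=\operatorname{tr}AI^{-1}$.

THEOREM 7.1. *Under Assumptions 1–4 with such a loss, and with no condition on $V_n$, every compact $B\subset U$ satisfies*

$$\liminf_{n\to\infty}\int_B\frac{r_n(\theta)}{V_n}\,d\theta\ \ge\ \int_B\frac{d\theta}{4+4\kappa(\theta)^2}.$$

*If $|B|>0$ and $v<\sup_Uv$ on $B$, then $\liminf\int_Bnr_n\,d\theta>\int_Bv\,d\theta$. Thus minimax estimates can be efficient throughout $U$ only if $v$ is constant.*

PROOF: We may assume that $nV_n\to v^*\le\infty$. If $v^*=\infty$, both assertions follow from Theorem 5.2. Let $v^*<\infty$ and fix $\theta\in U$.

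*The limit problem.* By Lemma 4.3, $\ell_n=n^{-1/2}$ is a scale. Along a subsequence, $\mu_n$ converges vaguely to a nonzero measure $\mu$ with $\mu\{|h|\le r\}\le e^{\alpha r^2}$. In place of (4.5) put

$$\psi(x)=\log\int e^{-|x-h|^2/2}\mu(dh),\qquad\delta(x)=x+\nabla\psi(x).$$

Then $\delta$ is the posterior mean for the prior $\mu$ and the observation $h+Z$. By (3.3) and Lemma 4.1, $a_n=\delta(x_n+\Delta_n)+o_P(1)$, and

$$nr_n(\theta_n)\to R(x)=E\|Z+\nabla\psi(x+Z)\|^2 .$$

Support points of $\mu$ are limits of support points of $\mu_n$. Hence (2.1) gives $R\le v^*$, with equality on the support of $\mu$.

As in Brown [18], a bounded risk implies that $\nabla\psi$ is bounded. Indeed, the monotonicity of $\delta$ gives $|Z+\nabla\psi(x+Z)|\ge(\nabla\psi(x)\cdot Z/|Z|)_+$. Taking expectations, we get $|\nabla\psi|\le C_1$, with $C_1$ independent of $\mu$. The posterior moment generating function of $h-x$ is

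$$\exp\{\tfrac12|t|^2+\psi(x+t)-\psi(x)\}\le\exp\{\tfrac12|t|^2+C_1|t|\}. \tag{7.1}$$

In particular the posterior covariance $\nabla\delta$ is uniformly bounded. Since $\nabla\psi$ is bounded, a shift of the variable of integration gives

$$\operatorname{av}_TR=v+\operatorname{av}_T\|\nabla\psi\|^2+O(1/T). \tag{7.2}$$

This shows in passing that $v^*\ge\sup_Uv$.

*The slope of the potential.* Take any such limits $\mu^{(i)},\psi_i,\delta^{(i)}$ and any $T_i\to\infty$, and suppose that the functions (5.4) converge to $S$. Let $S$ be differentiable at $y$, with $\nabla S(y)=-q$. We shall prove that

$$\sqrt{v^*}\le\sqrt v+C\|q\|,\qquad\sqrt{v^*}\le2\sqrt v+2\kappa\|q\|, \tag{7.3}$$

with $C$ independent of these choices.

As in the theory of viscosity solutions [19], choose a $C^1$ function $\chi$ with bounded gradient such that $S-\chi$ attains its maximum only at $y$, and $\chi(z)\ge(C_1+1)|z|$ for large $z$. Then $\nabla\chi(y)=-q$. Let $\nu_i$ be the probability measure proportional to $e^{-T_i\chi(h/T_i)}\mu^{(i)}(dh)$, and let $g_i$ be its posterior mean function. Draw $h$ from $\nu_i$ and put $X=h+Z$. Since $R=v^*$ on the support,

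$$E\|\delta^{(i)}(X)-h\|^2=v^*. \tag{7.4}$$

By (7.1), the density of $X/T_i$ is proportional, up to bounded factors, to $e^{T_i(S_i-\chi)}$. Hence $X/T_i\to y$ in probability. For $x/T_i\to y$ and bounded $h-x$, the factor $e^{-T_i\chi(h/T_i)}$ is proportional to $e^{q\cdot(h-x)+o(1)}$. Multiplying a prior by $e^{q\cdot h}$ has the same effect on the posterior as adding $q$ to the observation. Using (7.1) for the tails, we see that $g_i(x)-x$ is uniformly bounded and that, in mean square,

$$g_i(X)=\delta^{(i)}(X+q)+o(1),\qquad g_i(X-q)=\delta^{(i)}(X)+o(1). \tag{7.5}$$

The Bayes risk of $g_i$ is at most $E\|Z\|^2=v$, and the $\delta^{(i)}$ are uniformly Lipschitz. Thus (7.4) and the first relation of (7.5) give the first inequality of (7.3).

For the second, put $Y=X-q$, and draw $h'$ from the posterior of $\nu_i$ at the observed value $Y$. If $X$ were used in place of $Y$, the difference $Y-h'$ would be standard normal. The relative entropy of the law of $Y$ with respect to that of $X$ is at most $|q|^2/2$. So the same bound holds for the law of $Y-h'$ with respect to that of $Z$.

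Talagrand's inequality [20] states that a law with relative entropy at most $|q|^2/2$ with respect to that of $Z$ can be coupled with $Z$ at root mean square distance at most $|q|$. With Jensen's inequality this gives

$$\left(E\|Y-g_i(Y)\|^2\right)^{1/2}\le\sqrt v+\Lambda|q|\le\sqrt v+\kappa\|q\|.$$

Also $(E\|Y-h\|^2)^{1/2}\le\sqrt v+\|q\|$. Adding these bounds and using (7.4) and (7.5), we obtain the second inequality of (7.3).

*Conclusion.* By (7.3) and the Cauchy–Schwarz inequality, almost everywhere,

$$v+\|\nabla S\|^2\ \ge\ \max\Big\{\frac{v^*}{4+4\kappa^2},\ \ v+C^{-2}\big(\sqrt{v^*}-\sqrt v\big)^2\Big\}.$$

Both assertions now follow from (7.2), weak lower semicontinuity and Lemma 4.5, as in the proof of Theorem 5.2. ∎

For $\kappa=1$ this is statement (4) of the introduction. We do not claim that the constant $1/8$, or the constants of Theorems 5.1 and 5.2, are best possible.
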